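\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\smodels}{\textsc{smodels}}
\newcommand{\naf}{\mathord{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Dep}{\mathrm{Dep}}
\newcommand{\FJ}{\mathrm{FJ}}
\newcommand{\eqm}{\equiv_{\mathrm{m}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\exend}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Module Theorem for \smodels{} Programs with\\
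Transparent Positive Recursion between Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The module theorem of Oikarinen and Janhunen obtains the stable models of an
\smodels{} program from those of its modules, provided that no positive cycle
passes through two modules. We extend the theorem to a class of compositions
with such cycles, without rewriting the modules or annotating their models.
The natural join is replaced by a \emph{founded join}, which uses only the
stable models and the signed dependency graphs of the modules. It yields exactly
the stable models of the composition when the recursion is \emph{transparent}:
wherever positive recursion enters a module at an input $b$ and leaves it at an
output $a$, all simple paths from $b$ to $a$ in the module are positive, and no
odd cycle of the module is reachable from $b$ once $a$ is deleted. The condition
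is best possible in two senses. Every module graph that violates it admits two
modules with the same stable models that are separated by the single feedback
rule $b\IF a$. Moreover, its counterpart for predicate dependency graphs,
decidable in polynomial time, holds if and only if the stable model semantics is
compositional, under any operator, for the programs with the given graph. We
also extend the congruence property of modular equivalence to modules that have
enough visible atoms and whose recursion is transparent in the union of their
graphs.
\end{abstract}

\noindent\textbf{Keywords:} answer set programming, module theorem,
compositional semantics, positive recursion, dependency graph, modular
equivalence

%------------------------------------------------------------------------------
\section{Introduction}

In answer set programming (ASP), a problem is described by a logic program whose
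stable models \cite{GL88} represent its solutions. A large program is easier to
write and to verify if it is divided into modules. The division is most useful
when the semantics is \emph{compositional}, so that the stable models of the
whole can be found from the stable models of the parts. The rules of a module
can then be forgotten once its models are known, and one implementation can be
exchanged for another.

Oikarinen and Janhunen \cite{OJ08} established this property for \smodels{}
programs \cite{SNS02}. Their \emph{module theorem} is the equation
\begin{equation}\label{eq:old}
\SM(\PP_1\oplus\dots\oplus\PP_n)=\SM(\PP_1)\bowtie\dots\bowtie\SM(\PP_n),
\end{equation}
valid when no positive cycle of dependencies passes through two modules. Here
$\oplus$ puts the rules together and the natural join $\bowtie$ combines models
that agree on common atoms. The hypothesis is a serious restriction. In one of
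the benchmarks of \cite{OJ08} it forces more than two million of the 2.4 million
rules into a single module.

Two difficulties arise when the hypothesis is dropped. The first is that
$\bowtie$ is the wrong operator: the modules $\{a\IF b\}$ and $\{b\IF a\}$ agree
on the model $\{a,b\}$, which is not stable for their union. The second is that
sometimes no operator is right. The modules $\{a.\}$ and
$\{a\IF b.\ a\IF\naf b.\}$ have the same stable models for both values of the
input $b$, but they behave differently next to $b\IF a$ \cite{EFTW04}. The goal
of this paper is to tell the two difficulties apart. We identify the patterns in
the dependency graph of a module that cause the second one, and we give an
operator that is correct whenever these patterns are absent.

We proceed as follows. Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:main} we define
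\emph{transparent} recursion and the \emph{founded join}, an operator on the
stable models and signed dependency graphs of modules. Our main result,
Theorem~\ref{thm:main}, states that the founded join is always sound, that it is
complete when all positive recursion between modules is transparent, and that it
is the natural join when there is no such recursion. Thus \eqref{eq:old} is a
special case. Under transparency we also obtain a congruence theorem for modular
equivalence, with a restriction on hidden atoms.

In Section~\ref{sec:limits} we show that transparency cannot be weakened. Any
violation in the graph of a module is exposed by a context of one rule
(Theorem~\ref{thm:necessary}). For dependency graphs on predicates we obtain a
necessary and sufficient condition for compositionality that can be tested in
polynomial time (Theorem~\ref{thm:arch}). The same section treats decomposition
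into single definitions and the complexity of our notions.
Section~\ref{sec:concl} concludes, and the longer proofs are collected in
Appendix~\ref{app}.

%------------------------------------------------------------------------------
\section{Modularity and positive recursion}\label{sec:related}

For positive programs, recursion between modules is well understood. The least
models of a component under all sets of added facts form a closure operator, and
such operators can be composed \cite{LM84}. Gaifman and Shapiro \cite{GS89} give
a compositional semantics for positive modules with interfaces. A related fact
in ASP is that uniform and strong equivalence coincide for positive programs
\cite{EFW07}.

In the presence of negation, the splitting-set theorem \cite{LT94} excludes all
recursion between the parts, and the module theorem \cite{OJ08} admits negative
recursion. Later work has mainly widened the language: to disjunctive programs
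\cite{JOTW09}, to first-order formulas \cite{FLLP09,BL12}, and to infinitary
formulas \cite{HL16}. Fandinno and Lierler \cite{FL23} refine the dependency
graph by taking the arguments of predicates and a context into account, and
their theorem underlies the parametric modules of \cite{FLS26}. In all these
results the parts are combined by conjunction, that is, by the natural join, and
the hypotheses keep the relevant positive cycles inside the parts.

Approaches that admit positive recursion between modules use more information
than stable models. Dao-Tran et al.~\cite{DEFK09} define the semantics of
mutually recursive modules by a minimality condition on the program as a whole.
Strong equivalence \cite{LPV01} permits substitution in every context, but it is
characterized by pairs of interpretations that describe the reducts of a
program. The work closest to ours is that of Moura and Dam\'asio, who study
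positive cycles in the framework of \cite{OJ08}. They observe that minimizing
the natural join fails in the presence of constraints \cite[Example~7]{MD14},
and they allow positive cycles by adding dependency information to models
\cite{MD15}. We keep the models as they are and ask when they suffice.

Our proofs use two classical tools. One is the description of stability by
unfounded sets \cite{VRS91,SZ90}. The other is the monotonicity of signed
programs, together with the existence of stable models in the absence of odd
cycles \cite{Kunen89,Dung92,Fages94,Turner94}. We prove the versions we need in
Lemmas~\ref{lem:basic} and~\ref{lem:signed}.

%------------------------------------------------------------------------------
\section{Preliminaries: \smodels{} program modules}\label{sec:prelim}

\subsection{Syntax and semantics}

An \smodels{} program is a finite set of \emph{weight rules} and \emph{choice
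rules},
\[
a\IF w\le\{B=W_B,\ \naf C=W_C\}
\qquad\text{and}\qquad
\{A\}\IF B,\naf C,
\]
where $A,B,C$ are finite sets of atoms and the bound and the weights are
nonnegative integers. A \emph{normal rule} $a\IF B,\naf C$ is a weight rule with
unit weights and bound $|B|+|C|$. A \emph{module} $\PP=\tuple{R,I,O,H}$ consists
of a program $R$ and disjoint finite sets of input, output, and hidden atoms,
which form its \emph{signature}. The atoms of $R$ belong to
$\At(\PP)=I\cup O\cup H$, and those in heads belong to $\Def(\PP)=O\cup H$.

For sets of atoms $X$ and $Y$, let $\Gamma_\PP(X,Y)$ consist of
\begin{itemize}
\item the heads of the weight rules of $R$ with
$\sum_{b\in B\cap X}w_b+\sum_{c\in C\setminus Y}w_c\ge w$, and
\item the atoms in $A\cap Y$, for the choice rules of $R$ with $B\subseteq X$
and $C\cap Y=\emptyset$.
\end{itemize}
This is one step of inference from $X$ in the reduct of $R$ by $Y$. The operator
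is monotone in $X$. If $R$ has no choice rules, it is antitone in $Y$. Put
\[
\Cn_\PP(J,Y)=\bigcup_k X_k,\qquad\text{where } X_0=J
\text{ and } X_{k+1}=X_k\cup\Gamma_\PP(X_k,Y).
\]
A set $M\subseteq\At(\PP)$ is a \emph{stable model}, written $M\in\SM(\PP)$, if
$M=\Cn_\PP(M\cap I,M)$. This restates the definition in \cite{OJ08}; note that
$\SM(\PP)$ contains the models for all values of the inputs. The \emph{stage} of
an atom of a stable model is the least $k$ for which it belongs to $X_k$. We
omit the subscript $\PP$ when it is clear.

\subsection{Dependency graphs and unfounded sets}

A \emph{signed graph} is a directed graph whose edges are positive or negative.
Loops are allowed, and so are two edges of opposite signs with the same ends.
The \emph{dependency graph} $\Dep(\PP)$ has the vertex set $\At(\PP)$. It has a
positive (negative) edge $c\to d$ if $c$ occurs positively (negatively) in the
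body of a rule with $d$ in its head. A \emph{graph for $\PP$} is a signed graph
on $\At(\PP)$ that contains $\Dep(\PP)$ and has no edge ending in an input.

A \emph{walk} may repeat vertices, whereas a \emph{path} may not. Both may have
length zero. Cycles are simple. A walk or cycle is \emph{positive} if all its
edges are positive, and \emph{even} or \emph{odd} according to the number of its
negative edges. A positive (negative) \emph{predecessor} of a set is a vertex
with a positive (negative) edge to some member of the set. We write $G[K]$ for
the subgraph induced by $K$, and $G-a$ for $G$ without the vertex $a$.

A set $U\subseteq M\cap\Def(\PP)$ is \emph{unfounded} for $M$ if
$U\cap\Gamma(M\setminus U,M)=\emptyset$. We call $M$ \emph{stable on}
$K\subseteq\Def(\PP)$ if $\Gamma(M,M)\cap K\subseteq M$ and no nonempty subset
of $M\cap K$ is unfounded for $M$.

\begin{lemma}\label{lem:basic}
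Let $M\subseteq\At(\PP)$, and fix a graph for $\PP$.
\begin{enumerate}
\item[(a)] $M\in\SM(\PP)$ if and only if $M$ is stable on $\Def(\PP)$.
\item[(b)] Stability on $K$ depends only on the values that $M$ gives to $K$ and
to its predecessors.
\item[(c)] If $U$ is unfounded, $U'\subseteq U$, and no positive edge leads from
$U\setminus U'$ to $U'$, then $U'$ is unfounded.
\item[(d)] If $M$ is stable on disjoint sets $K$ and $K'$, and no positive edge
leads from $K'$ to $K$, then $M$ is stable on $K\cup K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $M$ is stable, then $\Gamma(M,M)\subseteq M$, and an atom of least stage in a
nonempty $U\subseteq M\cap\Def(\PP)$ belongs to $\Gamma(M\setminus U,M)$.
Conversely, if $\Gamma(M,M)\subseteq M$, then $T=\Cn(M\cap I,M)$ is contained in
$M$ and $M\setminus T$ is unfounded. This proves (a). Whether
$d\in\Gamma(X,Y)$ depends only on the positive predecessors of $d$ in $X$, on
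its negative predecessors in $Y$, and on whether $d\in Y$. This gives (b) and
(c). For (d), let $U\subseteq K\cup K'$ be unfounded. By (c), $U\cap K$ is
unfounded and hence empty. Then $U\subseteq K'$, so $U$ is empty.
\end{proof}

\subsection{Composition and modular equivalence}

Modules $\PP_i=\tuple{R_i,I_i,O_i,H_i}$, $1\le i\le n$, are \emph{composable} if
$O_i\cap O_j=\emptyset$ and $H_i\cap\At(\PP_j)=\emptyset$ for $i\ne j$. Their
\emph{composition} is
\[
\PP=\PP_1\oplus\dots\oplus\PP_n=
\textstyle\tuple{\bigcup_iR_i,\ \bigcup_iI_i\setminus\bigcup_iO_i,\
\bigcup_iO_i,\ \bigcup_iH_i}.
\]
Whenever we write $\oplus$, the modules are assumed to be composable. Given
families $A_i\subseteq 2^{\At(\PP_i)}$, the \emph{natural join}
$A_1\bowtie\dots\bowtie A_n$ consists of the sets $M\subseteq\At(\PP)$ with
$M\cap\At(\PP_i)\in A_i$ for all $i$.

In $\PP$, a set $M$ is stable on $\Def(\PP_i)$ exactly when
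$M\cap\At(\PP_i)\in\SM(\PP_i)$. Hence Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:filter}
\SM(\PP)=\{M\in\SM(\PP_1)\bowtie\dots\bowtie\SM(\PP_n)\mid
\text{no nonempty set is unfounded for }M\}.
\end{equation}

Modules with the same inputs $I$ and outputs $O$ are \emph{modularly
equivalent}, $\PP\eqm\QQ$, if some bijection from $\SM(\PP)$ to $\SM(\QQ)$
preserves the values of the atoms in $I\cup O$. A module has \emph{enough
visible atoms} (the EVA property) if for each $V\subseteq I\cup O$ there is
exactly one set $h_\PP(V)\subseteq H$ such that $V\cup h_\PP(V)$ is stable on
$H$. Both notions are as in \cite{OJ08}. A module without hidden atoms has the
EVA property.

%------------------------------------------------------------------------------
\section{Positively recursive modules}\label{sec:main}

We first define the new join and state the module theorem for it. We then turn
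to equivalence, prove the theorem, and compare it with earlier results.

\subsection{Composing programs from recursive modules}

The natural join discards every model of a module that has no compatible
partner. Under positive recursion, these models carry information that is
needed.

\begin{example}\label{ex:intro}
Let $\PP$ have input $b$, output $a$, and the rule $a\IF b$. Let $\PP'$ have the
choice rule $\{a\}\IF$ in addition, and let
\[
\CC_{b,a}=\tuple{\{b\IF a\},\{a\},\{b\},\emptyset}.
\]
Then $\SM(\PP)=\SM(\CC_{b,a})=\{\emptyset,\{a,b\}\}$ and
$\SM(\PP')=\{\emptyset,\{a\},\{a,b\}\}$. The compositions $\PP\oplus\CC_{b,a}$
and $\PP'\oplus\CC_{b,a}$ have the same dependency graph, and in both cases the
natural join is $\{\emptyset,\{a,b\}\}$. Yet $\{a,b\}$ is stable only for the
second. The difference is recorded by the discarded model $\{a\}$, which shows
that $\PP'$ can produce $a$ without $b$. \exend
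\end{example}

The next definition says when one model is evidence that a set is not unfounded
for another.

\begin{definition}\label{def:cert}
Let $G$ be a signed graph on $\At(\PP)$, and let $U\subseteq M$ be sets of
atoms. A set $N\subseteq\At(\PP)$ \emph{certifies $U$ relative to $M$ and $G$}
if there is a nonempty $S\subseteq U\cap N\cap\Def(\PP)$ such that
\begin{enumerate}
\item[(C1)] every positive predecessor of $S$ that is in $N$ belongs to
$S\cup(M\setminus U)$, and
\item[(C2)] every negative predecessor of $S$ that is in $M$ belongs to $N$.
\end{enumerate}
\end{definition}

For the rest of this subsection, let $\PP=\PP_1\oplus\dots\oplus\PP_n$, let
$G_i$ be a graph for $\PP_i$, and let $G$ be the union of the $G_i$. When no
graphs are specified, we take $G_i=\Dep(\PP_i)$.

\begin{definition}\label{def:fj}
The \emph{founded join} $\FJ_G(A_1,\dots,A_n)$ of families
$A_i\subseteq 2^{\At(\PP_i)}$ consists of the sets
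$M\in A_1\bowtie\dots\bowtie A_n$ with the following property. For every
nonempty $U\subseteq M\cap\Def(\PP)$ there are $i$ and $N\in A_i$ such that $N$
certifies $U$ relative to $M$ and $G_i$.
\end{definition}

The definition refers to signatures, graphs, and sets of models, but not to
rules. In Example~\ref{ex:intro}, take $M=\{a,b\}$. The singletons are certified
by $M$ itself. The set $U=\{a,b\}$ is certified by $\{a\}\in\SM(\PP')$, and by
no stable model of $\PP$ or $\CC_{b,a}$. So the founded join is correct for both
compositions.

\begin{definition}\label{def:feedback}
A pair $(b,a)\in I_i\times O_i$ is a \emph{feedback pair} of $\PP_i$ if $G_i$
has a positive path from $b$ to $a$, and $G$ has a positive edge $a\to c$ with
$c\notin\Def(\PP_i)$ and a positive path from $c$ to $b$.
\end{definition}

The atoms of a feedback pair are outputs of different modules and lie in the
same strongly connected component of the positive edges. The hypothesis of
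\cite{OJ08} therefore excludes all feedback pairs. We allow those of the
following kind.

\begin{definition}\label{def:transparent}
A pair $(b,a)$ of distinct vertices is \emph{transparent} in a signed graph $G'$
if
\begin{enumerate}
\item[(T1)] every path from $b$ to $a$ in $G'$ is positive, and
\item[(T2)] in $G'-a$, no odd cycle is reachable from $b$.
\end{enumerate}
\end{definition}

\begin{theorem}[Module theorem for transparent recursion]\label{thm:main}
Let $\PP=\PP_1\oplus\dots\oplus\PP_n$ be a composition of \smodels{} program
modules, let $G_i$ be a graph for $\PP_i$, and let $G$ be the union of the
$G_i$.
\begin{enumerate}
\item[(a)] In all cases, $\FJ_G(\SM(\PP_1),\dots,\SM(\PP_n))\subseteq\SM(\PP)$.
\item[(b)] If, for each $i$, every feedback pair of $\PP_i$ is transparent in
$G_i$, then
\[
\SM(\PP_1\oplus\dots\oplus\PP_n)=\FJ_G(\SM(\PP_1),\dots,\SM(\PP_n)).
\]
\item[(c)] If there are no feedback pairs, then $\FJ_G$ is the natural join.
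\end{enumerate}
\end{theorem}

The proof is deferred to Section~\ref{sec:proof}. Transparency is tested inside
one module and for one pair at a time. It does not restrict cycles through
negation that span several modules, and it allows choice rules and weight rules
everywhere. An input of a feedback pair may influence other outputs negatively,
and the module need not be stratified.

\begin{example}\label{ex:transparent}
The pair $(b,a)$ is transparent in the dependency graph of
\[
v\IF b,\naf u.\qquad u\IF\naf v.\qquad a\IF v.\qquad f\IF\naf a,\naf f.
\]
The only path from $b$ to $a$ is $b\to v\to a$, the cycle through $u$ and $v$ is
even, and the odd loop at $f$ can be reached only through $a$.

Condition (T1) fails for $\{a\IF b.\ a\IF\naf b.\}$, the example of
\cite{EFTW04} mentioned in the introduction. There, a negative path makes up for
the loss of $b$. Condition (T2) fails for $\{a\IF b.\ f\IF\naf b,\naf f.\}$,
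which is essentially \cite[Example~7]{MD14}. There, the models in which $b$ is
false have been eliminated. \exend
\end{example}

\begin{example}\label{ex:hc}
Consider the encoding of Hamiltonian cycles from \cite{SNS02}. It is pointed out
in \cite{OJ08} that its selection of edges and its reachability test cannot be
placed in separate modules. Let us separate them all the same:
\[
\begin{array}{ll}
\PP_1: & \{\mathit{hc}(1,y)\}\IF\mathit{arc}(1,y).\qquad
 \{\mathit{hc}(x,y)\}\IF\mathit{reached}(x),\mathit{arc}(x,y).\\[2pt]
\PP_2: & \mathit{reached}(y)\IF\mathit{hc}(x,y).
\end{array}
\]
A third module $\PP_3$, without outputs, holds the constraints that every node
is reached and has at most one selected edge in each direction. All feedback
pairs belong to $\PP_1$ and $\PP_2$, whose graphs have no negative edges. Hence
Theorem~\ref{thm:main}(b) applies.

For two nodes, the natural join contains the spurious model
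\[
M=\{\mathit{arc}(1,1),\mathit{arc}(2,2),\mathit{hc}(1,1),\mathit{hc}(2,2),
\mathit{reached}(1),\mathit{reached}(2)\}.
\]
Take $U=\{\mathit{hc}(2,2),\mathit{reached}(2)\}$. A stable model of $\PP_1$
with $\mathit{hc}(2,2)$ contains $\mathit{reached}(2)$. A stable model of
$\PP_2$ with $\mathit{reached}(2)$ contains $\mathit{hc}(1,2)$ or
$\mathit{hc}(2,2)$. In each case (C1) fails, and the founded join rejects $M$.
\exend
\end{example}

\subsection{Equivalence of recursive modules}

Modular equivalence is preserved by compositions without positive recursion
between modules \cite{OJ08}. The following theorem permits transparent
recursion. Only the modules being exchanged have to satisfy transparency; the
context $\CC$ may use negation and constraints freely.

\begin{theorem}[Congruence]\label{thm:congruence}
Let $\PP=\tuple{R_P,I,O,H_P}$ and $\QQ=\tuple{R_Q,I,O,H_Q}$ each be composable
with $\CC$. Suppose that the feedback pairs of $\PP$ in $\PP\oplus\CC$ and those
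of $\QQ$ in $\QQ\oplus\CC$ are transparent in $\Dep(\PP)\cup\Dep(\QQ)$.
\begin{enumerate}
\item[(a)] If $H_P=H_Q$ and $\SM(\PP)=\SM(\QQ)$, then
$\SM(\PP\oplus\CC)=\SM(\QQ\oplus\CC)$.
\item[(b)] If $H_P\cap H_Q=\emptyset$, both modules have the EVA property, and
$\PP\eqm\QQ$, then $\PP\oplus\CC\eqm\QQ\oplus\CC$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. Disjointness in (b) can be arranged by
renaming. The EVA property, which is not needed in the absence of recursion,
cannot be omitted here.

\begin{example}
Let $b$ be an input, $a$ an output, and $h,k$ hidden. Take
\[
R_P=\{\{h\}.\ \ a\IF h.\ \ a\IF b.\},\qquad
R_Q=\{\{a\}.\ \ a\IF b.\ \ \{k\}\IF b.\}.
\]
There are no negative edges. In both modules the visible parts of the stable
models are $\emptyset$, $\{a\}$, and twice $\{a,b\}$, so $\PP\eqm\QQ$. However,
$\PP\oplus\CC_{b,a}$ has two stable models and $\QQ\oplus\CC_{b,a}$ has three.
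\exend
\end{example}

\subsection{Proving the module theorem}\label{sec:proof}

The proof rests on two lemmas. The first shows that certificates are sound.

\begin{lemma}\label{lem:sound}
Let $G$ be a graph for $\PP$. If $N\in\SM(\PP)$ certifies $U$ relative to $M$
and $G$, then $U\cap\Gamma_\PP(M\setminus U,M)\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $S$ be as in Definition~\ref{def:cert}. As $N$ is stable, some $s\in S$
belongs to $\Gamma(N\setminus S,N)$. Consider a rule that puts it there. By
(C1), its positive body atoms in $N\setminus S$ are in $M\setminus U$. By (C2),
its negative body atoms outside $N$ are outside $M$. Since also $s\in M$, the
same rule gives $s\in\Gamma(M\setminus U,M)$.
\end{proof}

The second lemma is the main step. Suppose that an atom can be derived in the
reduct by $M$ without certain inputs. Switching these inputs off changes the
reduct, so it is not clear that any stable model displays the derivation. Under
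transparency, one does.

\begin{lemma}[Probing]\label{lem:probe}
Let $G$ be a graph for $\QQ=\tuple{R,I,O,H}$, and let $G'$ be a subgraph of $G$
on the same vertices. Let $M\cap\At(\QQ)\in\SM(\QQ)$, $U\subseteq M$, and
$a\in U\cap\Def(\QQ)$. Let $Z$ be the set of inputs from which $a$ is reached by
a positive path of $G'$ lying in $U$. Suppose that $(b,a)$ is transparent in $G$
for all $b\in Z$, and that
\[
a\in\Cn_\QQ((M\cap I)\setminus Z,\,M).
\]
Then some $N\in\SM(\QQ)$ certifies $U$ relative to $M$ and $G'$.
\end{lemma}

The lemma is proved in Appendix~\ref{app}. The case $G'\ne G$ is used only for
Theorem~\ref{thm:congruence}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:sound} and \eqref{eq:filter}.

For (b) and (c), let $M\in A_1\bowtie\dots\bowtie A_n$, and let
$U\subseteq M\cap\Def(\PP)$ be nonempty. The positive edges of $G[U]$ have a
strongly connected component $U'$ that receives no positive edge from
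$U\setminus U'$. A set that certifies $U'$ also certifies $U$. We may therefore
assume that $U$ is strongly connected by positive edges. If
$U\subseteq\Def(\PP_i)$ for some $i$, then $N=M\cap\At(\PP_i)$ certifies $U$,
with $S=U$.

Otherwise $U$ has an \emph{exit}, by which we mean an atom of $U$ with a
positive edge to an atom of $U$ defined in another module. Let $a$ be an exit.
It is an output of some $\PP_i$. Let $Z$ be the set of inputs of $\PP_i$ from
which $a$ is reached by a positive path of $G_i$ lying in $U$. Since $U$ is
strongly connected and not contained in $\Def(\PP_i)$, the set $Z$ is nonempty,
and $(b,a)$ is a feedback pair for every $b\in Z$. This case thus does not occur
under the hypothesis of (c), which proves (c).

For (b), let $A_i=\SM(\PP_i)$ and $M\in\SM(\PP)$, and choose for $a$ an exit of
least stage. Every $b\in Z$ is itself an exit, so its stage is at least that of
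$a$. An induction on stages now shows that all atoms of $\PP_i$ of smaller stage
than $a$, and then $a$ itself, belong to
$\Cn_{\PP_i}((M\cap I_i)\setminus Z,M)$. Lemma~\ref{lem:probe}, with both graphs
equal to $G_i$, yields $N\in\SM(\PP_i)$ certifying $U$. Hence $M$ belongs to the
founded join.
\end{proof}

\subsection{Comparison with earlier approaches}

Parts (b) and (c) of Theorem~\ref{thm:main} together give the module theorem of
\cite{OJ08}. The extension is proper. In Example~\ref{ex:hc}, equation
\eqref{eq:old} is false. Hence this decomposition is not covered by the
semantical join of \cite{OJ08}, which is defined whenever \eqref{eq:old} holds.
Nor can it be covered by any theorem that combines the same modules by
conjunction, such as those of \cite{JOTW09,FLLP09,BL12,HL16,FL23}. We do not
claim to subsume the latter theorems, which concern richer languages and, in the
case of \cite{FL23}, use semantic information to remove edges.

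Example~\ref{ex:intro} shows that no operator can be correct if it looks only at
the natural join and the graphs. This applies in particular to minimization.
Unlike the annotated models of \cite{MD15}, the arguments of the founded join
are the ordinary stable models. This is why the method also yields
Theorem~\ref{thm:congruence}, in which the notion of equivalence is the original
one.

%------------------------------------------------------------------------------
\section{The limits of program (de)composition}\label{sec:limits}

\subsection{Necessity of transparency}

One might hope that a more elaborate operator would allow a weaker hypothesis.
The next theorem shows that every violation of (T1) or (T2) can cause a loss of
information that no operator can repair.

\begin{theorem}\label{thm:necessary}
Fix a signature $(I,O,H)$ and a signed graph $G$ on its atoms with no edge
ending in $I$. Let $b\in I$ and $a\in O$. Suppose that $G$ has a positive path
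from $b$ to $a$ and that $(b,a)$ is not transparent in $G$. Then there are
normal program modules $\PP$ and $\QQ$ with this signature such that
\begin{enumerate}
\item[(a)] $G$ is a graph for both, and $\SM(\PP)=\SM(\QQ)$;
\item[(b)] $b$ is true in some stable model of $\QQ\oplus\CC_{b,a}$ and in no
stable model of $\PP\oplus\CC_{b,a}$.
\end{enumerate}
If weight rules are allowed, one can also have $\Dep(\PP)=\Dep(\QQ)=G$.
\end{theorem}

The proof is in Appendix~\ref{app}. The theorem determines exactly which
feedback a module with a given graph can tolerate.

\begin{corollary}\label{cor:exact}
Fix $(I,O,H)$ and $G$ as above, and let $\Phi\subseteq I\times O$ be a set of
pairs that are joined by positive paths in $G$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every pair in $\Phi$ is transparent in $G$.
\item[(ii)] $\SM(\PP)=\SM(\QQ)$ implies $\SM(\PP\oplus\CC)=\SM(\QQ\oplus\CC)$
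whenever $\PP$ and $\QQ$ have the given signature, $G$ is a graph for both, and
their feedback pairs in the two compositions belong to $\Phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Transparency passes to subgraphs, so (i) implies (ii) by
Theorem~\ref{thm:congruence}(a). For the converse apply
Theorem~\ref{thm:necessary}, noting that $(b,a)$ is the only feedback pair that
$\PP$ or $\QQ$ can have in a composition with $\CC_{b,a}$.
\end{proof}

The corollary quantifies over contexts. We do not claim that transparency is
necessary once the ground dependency graph of one particular context has been
fixed. For graphs on predicates, however, the whole graph may be fixed, as we
show next.

\subsection{Predicate dependency graphs}

Modules are usually designed before grounding, when only the dependencies
between predicates are known. An \emph{architecture} is a finite signed graph
$\Ar$ whose vertices, called predicates, are partitioned into sets
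$\Pi_0,\Pi_1,\dots,\Pi_n$ so that no edge ends in $\Pi_0$. Let $\Ar_i$ consist
of the edges that end in $\Pi_i$. A composition
$\PP=\PP_1\oplus\dots\oplus\PP_n$ is an \emph{instance} of $\Ar$ if its atoms
can be mapped to predicates so that the inputs of $\PP$ go to $\Pi_0$, each
$\Def(\PP_i)$ goes to $\Pi_i$, and the edges of $\Dep(\PP)$ go to edges of the
same sign. A predicate may have any number of atoms.

A pair $(p,q)$ with $p\notin\Pi_i$ and $q\in\Pi_i$ is a feedback pair of $\Ar_i$
if $\Ar_i$ has a positive path from $p$ to $q$, and $\Ar$ has a positive edge
$q\to r$ with $r\notin\Pi_i$ and a positive path from $r$ to $p$.

\begin{theorem}\label{thm:arch}
For an architecture $\Ar$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $i$ and every feedback pair $(p,q)$ of $\Ar_i$, all walks
from $p$ to $q$ in $\Ar_i$ are positive, and no odd cycle is reachable from $p$
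in $\Ar_i$.
\item[(ii)] The stable models of every instance of $\Ar$ are the founded join of
the stable models of its modules.
\item[(iii)] Two instances of $\Ar$ have the same stable models whenever their
corresponding modules have the same signatures, dependency graphs, and stable
models.
\end{enumerate}
Condition (i) is decidable in polynomial time.
\end{theorem}

\begin{proof}
Assume (i). A feedback pair of an instance is mapped to a feedback pair of
$\Ar$. A path with a negative edge is mapped to a walk with a negative edge. An
odd cycle is mapped to an odd closed walk, which contains an odd cycle. So all
feedback pairs of the instance are transparent, and (ii) follows from
Theorem~\ref{thm:main}(b). Clearly (ii) implies (iii).

Suppose that (i) fails for a feedback pair $(p,q)$ of $\Ar_i$. Take atoms $b$
and $a$ of the predicates $p$ and $q$. Form a graph $G$ from two pieces. The
first is a copy, from $b$ to $a$, of a positive path of $\Ar_i$ from $p$ to $q$.
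The second is a copy, from $b$ to $a$, of the offending walk, or else a copy,
starting at $b$, of a path to an odd cycle together with that cycle. A fresh
atom is used at every other position. Then $(b,a)$ is not transparent in $G$.
Theorem~\ref{thm:necessary} gives modules $\PP$ and $\QQ$ with the dependency
graph $G$, the single input $b$, and no hidden atoms.

Next copy the return walk $q\to r\to\dots\to p$ as
$a=c_0\to c_1\to\dots\to c_m=b$, again with fresh inner atoms. Place each rule
$c_l\IF c_{l-1}$ in the module that owns the predicate of $c_l$. Add to the
$i$th module either the rules of $\PP$ or those of $\QQ$. Let each module have
as outputs the atoms whose predicates it owns, and as inputs the other atoms of
its rules. This gives two instances of $\Ar$. The predicates of $c_1$ and $c_m$
are outside $\Pi_i$, so the chain rules in the $i$th module share no atom with
$G$. Hence corresponding modules of the two instances have the same signatures,
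graphs, and stable models. In the composition, the chain has the effect of
$b\IF a$, its inner atoms being copies of $a$. Thus $b$ is true in a stable
model of one instance only, and (iii) fails.

Finally, feedback pairs and walks through a given negative edge are found by
reachability tests. Odd closed walks are found by reachability tests that keep
track of parity.
\end{proof}

Consequently, if any operator on the graphs and stable models of modules is
correct for all instances of an architecture, then the founded join is correct
for them.

\subsection{Finding a program decomposition}

The decomposition in \cite{OJ08} cannot divide a strongly connected component of
the positive dependency graph. With the founded join one can often go down to
single atoms. Let $\PP=\tuple{R,I,\{a_1,\dots,a_n\},\emptyset}$, and assume that
every input occurs in $R$. Let $\PP[a]$ consist of the rules with $a$ in the
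head, choice heads being restricted to $\{a\}$. Its only output is $a$, and the
other atoms of these rules are its inputs.

\begin{corollary}\label{cor:atoms}
Suppose that, for any distinct atoms $a$ and $b$ in the same strongly connected
component of the positive dependency graph of $\PP$, the atom $b$ does not occur
both positively and negatively in the bodies of $\PP[a]$. Then
\[
\SM(\PP)=\FJ_{\Dep(\PP)}(\SM(\PP[a_1]),\dots,\SM(\PP[a_n])).
\]
\end{corollary}

\begin{proof}
Splitting choice heads changes neither $\Gamma_\PP$ nor $\Dep(\PP)$. All edges
of $\Dep(\PP[a])$ end in $a$. So (T2) holds trivially, and (T1) fails for
$(b,a)$ only if there is a negative edge $b\to a$. For a feedback pair, the
hypothesis excludes such an edge. Apply Theorem~\ref{thm:main}(b).
\end{proof}

In this extreme case the stable models of a module are close to a truth table of
one definition. The corollary is thus similar in spirit to the ultimate
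semantics of \cite{DMT04}, which is designed to depend on such tables alone.

\subsection{Computational cost}

\begin{theorem}\label{thm:complexity}
\begin{enumerate}
\item[(a)] Given the signatures, the graphs $G_i$, explicitly listed families
$A_i$, and a set $M$, one can decide in polynomial time whether
$M\in\FJ_G(A_1,\dots,A_n)$.
\item[(b)] Deciding whether all feedback pairs of a composition are transparent
is $\mathbf{coNP}$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Test membership in the natural join, and put $U=M\cap\Def(\PP)$. As long as
some $N\in A_i$ certifies $U$ by means of a set $S$, replace $U$ by
$U\setminus S$. For a given $N$, the largest set satisfying (C1) and (C2) is
found by starting from $U\cap N\cap\Def(\PP_i)$ and repeatedly deleting atoms
with an offending predecessor. If the process stops at a nonempty $U$, then $M$
is not in the founded join. Otherwise let $U'$ be any nonempty subset of
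$M\cap\Def(\PP)$, and consider the first step at which $S$ meets $U'$. At that
step $U'\subseteq U$, so the same $N$ certifies $U'$ by means of $S\cap U'$.

(b) A violation is witnessed by a bounded number of paths and possibly a cycle,
so the problem is in $\mathbf{coNP}$. For hardness we use the following result
\cite{FHW80}: given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, it
is $\mathbf{NP}$-complete to decide whether there are vertex-disjoint paths from
$s_1$ to $t_1$ and from $s_2$ to $t_2$. Make all edges of the given graph
positive. Add vertices $b,x,a$, positive edges $b\to s_1$, $t_2\to a$, $b\to a$,
and negative edges $t_1\to x$, $x\to s_2$. Take a module with this dependency
graph, the input $b$, and all other atoms as outputs, and compose it with
$\CC_{b,a}$. Its only feedback pair is $(b,a)$, and the feedback pair of
$\CC_{b,a}$ is transparent. Every cycle has zero or two negative edges, so (T2)
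holds. Condition (T1) fails exactly when the disjoint paths exist.
\end{proof}

For the graphs in this reduction, Theorems~\ref{thm:main}
and~\ref{thm:necessary} show that transparency is equivalent to
compositionality. The hardness therefore affects every exact criterion on ground
graphs. A sufficient test in polynomial time is obtained by checking (T2) and
requiring, in place of (T1), that all walks from $b$ that visit $a$ just once,
at their end, be positive. This test accepts all compositions allowed in
\cite{OJ08}, as well as those of Example~\ref{ex:hc} and
Corollary~\ref{cor:atoms}.

%------------------------------------------------------------------------------
\section{Conclusions}\label{sec:concl}

Positive recursion between \smodels{} program modules is compatible with a
compositional stable model semantics as long as it is transparent. The stable
models of the program are then the founded join of those of its modules, and the
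module theorem of \cite{OJ08} is the case without feedback. The two patterns
that transparency excludes are a path with a negative edge running parallel to a
recursive positive path, and an odd cycle that the recursive input reaches
independently of the output. Each of them allows a module to conceal a positive
dependency from its stable models. This makes the condition exact for a module
graph with prescribed feedback, and its version for walks exact for predicate
dependency graphs.

Our results concern finite programs without disjunction and with nonnegative
weights. We leave open their extension to disjunctive modules, and the exact
criterion for a single fixed ground graph of the whole composition.

%------------------------------------------------------------------------------
\appendix
\section{Proofs}\label{app}

We begin with the standard fixpoint construction for signed programs
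\cite{Kunen89,Turner94}, in a form that includes an upper bound.

\begin{lemma}\label{lem:signed}
Fix a graph for a module $\QQ$ without choice rules. Let
$K\subseteq\Def(\QQ)$ be partitioned into $K_0$ and $K_1$ so that, within $K$,
positive edges stay in one class and negative edges change class. Let
$J\subseteq\At(\QQ)\setminus K$. For $Y\subseteq K_1$ and $X\subseteq K_0$, let
\begin{align*}
\alpha(Y)&=\text{the least }X'\subseteq K_0\text{ with }
 \Gamma(J\cup X',J\cup Y)\cap K_0\subseteq X',\\
\beta(X)&=\text{the least }Y'\subseteq K_1\text{ with }
 \Gamma(J\cup Y',J\cup X)\cap K_1\subseteq Y'.
\end{align*}
Then $\alpha$ and $\beta$ are antitone. If $X^*\subseteq K_0$ satisfies
$\alpha(\beta(X^*))\subseteq X^*$, as $X^*=K_0$ always does, then there is a set
$N$ that is stable on $K$, with $N\setminus K=J$ and $N\cap K_0\subseteq X^*$.
\end{lemma}

\begin{proof}
The maps are well defined and antitone because $\Gamma$ is monotone in its first
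argument and antitone in its second. So $\alpha\circ\beta$ is monotone, and its
least fixpoint $X$ is contained in $X^*$. Put $Y=\beta(X)$ and
$N=J\cup X\cup Y$. The set $K_0$ has no positive predecessor in $K_1$ and no
negative predecessor in $K_0$. Hence, for $U\subseteq X$,
\[
\Gamma(N\setminus U,N)\cap K_0=\Gamma(J\cup(X\setminus U),J\cup Y)\cap K_0
\subseteq X.
\]
For $U=\emptyset$ this says that $\Gamma(N,N)\cap K_0\subseteq N$. If $U$ is
unfounded, it says that $X\setminus U$ satisfies the condition defining
$\alpha(Y)=X$, so $U=\emptyset$. Thus $N$ is stable on $K_0$, and likewise on
$K_1$. Lemma~\ref{lem:basic}(d) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Atoms outside $\At(\QQ)$ play no role, so assume $M\in\SM(\QQ)$. Edges and paths
refer to $G$ until the last step. Put
\[
T=\Cn((M\cap I)\setminus Z,M),\qquad L=M\setminus T.
\]
Then $a\in T\subseteq M$ and $L\cap I=Z$.

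\smallskip\noindent\emph{Step 1: removing choice rules.}
Replace each rule $\{A\}\IF B,\naf C$ by the normal rules $d\IF B,\naf C$ for
$d\in A\cap M$, and let $\Gamma'$ be the resulting operator. Since
$\Gamma'(\cdot,M)=\Gamma(\cdot,M)$, the model $M$ remains stable and $T$ is
unchanged. Also, $G$ is a graph for the new module. A stable model $N$ of the
new module is stable for $\QQ$. Indeed, $\Gamma(N,N)\subseteq N$ because the
weight rules are retained and choice rules contribute only atoms of $N$.
Moreover $\Gamma'(X,N)\cap N\subseteq\Gamma(X,N)$ for all $X$, so a set that is
unfounded in $\QQ$ is unfounded in the new module. We may thus assume that $\QQ$
has no choice rules.

\smallskip\noindent\emph{Step 2: the region to be changed.}
We claim that
\begin{equation}\label{eq:lost}
\text{every atom of $L$ is reached from $Z$ by a positive path lying in $L$.}
\end{equation}
Let $L'\subseteq L\setminus Z$ be the set of exceptions. Its positive
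predecessors in $M\setminus L'$ belong to $T$. Hence
$L'\cap\Gamma(M\setminus L',M)\subseteq L'\cap\Gamma(T,M)=\emptyset$. So $L'$ is
unfounded for the stable model $M$, and is empty.

Let $E$ be the set of atoms from which $a$ is reached by a path disjoint from
$L$. In particular $a\in E$. Let $\Delta$ be the set of predecessors of $E$
outside $E$. By the definition of $E$, we have $\Delta\subseteq L$. An edge from
$\Delta$ to $E$ can be preceded by a path from $Z$ within $L$, by
\eqref{eq:lost}, and followed by a path to $a$ within $E$. As
$L\cap E=\emptyset$, the result is a path. So by (T1), all edges from $\Delta$
to $E$ are positive.

Let $V$ be the set of atoms reached from $Z$ by a path disjoint from $E$. Then
\[
\Delta\subseteq L\subseteq V,\qquad V\cap E=\emptyset,\qquad V\cap I=Z.
\]
An edge leaving $V$ must end in $E$. Therefore
\begin{equation}\label{eq:leave}
\text{every edge leaving $V$ is positive and starts in $\Delta$.}
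\end{equation}
Since $a\notin V$, condition (T2) implies that $G[V]$ has no odd cycle. We shall
construct $N$ by changing $M$ on $V$ only, in such a way that $Z\cup\Delta$
becomes false.

\smallskip\noindent\emph{Step 3: making $\Delta$ false.}
Let $W$ be the set of atoms of $V$ from which $\Delta$ is reachable in $G[V]$.
It contains $\Delta$, and it contains all its predecessors in $V$. Consider a
walk in $G[V]$ from $Z$ to $\Delta$. Erasing cycles, all of which are even,
turns it into a path of the same parity. That path extends through $E$ to a path
ending in $a$, so it is positive by (T1). Hence all walks in $G[V]$ from $Z$ to
$\Delta$ are even.

It follows that, for each $w\in W$, all walks in $G[V]$ from $Z$ to $w$ have the
same parity. This partitions $W$ into an even class $W_0$ and an odd class
$W_1$. Within $W$, positive edges stay in one class and negative edges change
class. By \eqref{eq:lost}, $L\cap W\subseteq W_0$.

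We apply Lemma~\ref{lem:signed} with
\[
K_0=W_0\setminus Z,\qquad K_1=W_1,\qquad J=M\setminus V=T\setminus V,\qquad
X^*=T\cap K_0.
\]
To verify its hypothesis, let $Y=\beta(X^*)$ and $U_1=(M\cap K_1)\setminus Y$. A
positive predecessor of $K_1$ lies in $K_1$ or outside $V$. So those that belong
to $M\setminus U_1$ belong to $J\cup Y$. Since $J\cup X^*\subseteq M$, we get
\[
U_1\cap\Gamma(M\setminus U_1,M)\subseteq U_1\cap\Gamma(J\cup Y,J\cup X^*)
\subseteq U_1\cap Y=\emptyset.
\]
Thus $U_1$ is unfounded for $M$ and hence empty. That is,
$M\cap K_1\subseteq\beta(X^*)$.

A negative predecessor of $K_0$ also lies in $K_1$ or outside $V$, and there
$J\cup(M\cap K_1)$ agrees with $M$. Since $J\cup X^*\subseteq T$, we get
\[
\Gamma(J\cup X^*,J\cup(M\cap K_1))\cap K_0\subseteq\Gamma(T,M)\cap K_0
\subseteq X^*.
\]
Hence $\alpha(\beta(X^*))\subseteq\alpha(M\cap K_1)\subseteq X^*$, as required.

Lemma~\ref{lem:signed} gives a set that is stable on $W\setminus Z$, agrees with
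$M$ outside $V$, is disjoint from $Z$, and meets $W_0$ only in atoms of $T$. As
$\Delta\subseteq W_0\setminus T$, it is disjoint from $\Delta$.

\smallskip\noindent\emph{Step 4: the rest of $V$.}
No edge leads from $V\setminus(W\cup Z)$ to $W$. List the strongly connected
components of $G[V\setminus(W\cup Z)]$, taken with respect to edges of both
signs, so that no edge leads from a later component to an earlier one. In a
component all closed walks are even. Classifying its atoms by the parity of the
walks from a fixed atom therefore gives a partition as in
Lemma~\ref{lem:signed}. Apply that lemma to the components in turn, each time
retaining the current values outside the component. By
Lemma~\ref{lem:basic}(b) and (d), we arrive at a set $N$ that is stable on
$V\setminus Z$ and satisfies
\begin{equation}\label{eq:N}
N\setminus V=M\setminus V=T\setminus V,\qquad N\cap(Z\cup\Delta)=\emptyset.
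\end{equation}

\smallskip\noindent\emph{Step 5: $N$ is a stable model.}
Let $d\notin V$, and let $X$ be disjoint from $\Delta$. By \eqref{eq:leave} and
\eqref{eq:N},
\begin{equation}\label{eq:outside}
d\in\Gamma(X,N)\iff d\in\Gamma(X\setminus V,N)\iff d\in\Gamma(X\setminus V,M)
\iff d\in\Gamma(X,M).
\end{equation}
Taking $X=N$ gives
$\Gamma(N,N)\setminus V\subseteq\Gamma(M,M)\setminus V\subseteq N$. Together
with Step~4, this shows $\Gamma(N,N)\subseteq N$.

Let $U_2\subseteq N\cap\Def(\QQ)$ be nonempty. If $U_2\subseteq V$, it is not
unfounded, by Step~4. Otherwise $U_2\setminus V$ is a nonempty subset of
$T\setminus I$. Let $d$ be one of its atoms that appears earliest in the
iteration defining $T$. Then $d\in\Gamma(X,M)$ for some $X\subseteq T$ disjoint
from $U_2\setminus V$. We have $X\cap\Delta=\emptyset$ and
$X\setminus V\subseteq N\setminus U_2$. So $d\in\Gamma(N\setminus U_2,N)$ by
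\eqref{eq:outside}, and again $U_2$ is not unfounded. Hence $N\in\SM(\QQ)$.

\smallskip\noindent\emph{Step 6: the certificate.}
The models $M$ and $N$ agree on $E$. Let $S$ be the set of atoms from which $a$
is reached by a positive path of $G'$ lying in $E\cap U$. Then
$a\in S\subseteq U\cap N$. An input in $S$ would belong to $Z$, which is
disjoint from $E$, so $S\subseteq\Def(\QQ)$.

Let $c\in N$ be a positive predecessor of $S$ in $G'$. Since
$N\cap\Delta=\emptyset$, we have $c\in E$, and so $c\in M$. If $c\in U$, then
$c\in S$. This is (C1). Every negative predecessor of $S$ lies in $E$, because
the edges entering $E$ are positive. This gives (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:congruence}]
Let $G=\Dep(\PP)\cup\Dep(\QQ)$.

(a) By symmetry it suffices to show that each $M\in\SM(\QQ\oplus\CC)$ is stable
for $\PP\oplus\CC$. We have $M\in\SM(\PP)\bowtie\SM(\CC)$. If $M$ is not stable
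for $\PP\oplus\CC$, then by \eqref{eq:filter} there is a minimal nonempty set
$U$ that is unfounded for $M$ in $\PP\oplus\CC$. By Lemma~\ref{lem:basic}(c), it
is strongly connected by positive edges of $\Dep(\PP\oplus\CC)$. It is not
contained in $\Def(\PP)$, because $M$ is stable on that set.

Take stages in $\QQ\oplus\CC$, and let $c\in U\cap\Def(\CC)$ have least stage.
This atom is derived by a rule of $\CC$ from atoms of smaller stage, but
$c\notin\Gamma_\CC(M\setminus U,M)$. So $c$ has a positive predecessor $a\in U$
of smaller stage. By the choice of $c$, we have $a\notin\Def(\CC)$, and hence
$a\in O$.

Let $Z$ be the set of inputs of $\PP$ from which $a$ is reached by a positive
path of $\Dep(\PP)$ lying in $U$. For each $b\in Z$, the pair $(b,a)$ is a
feedback pair of $\PP$, so it is transparent in $G$. Since
$Z\subseteq U\cap\Def(\CC)$, the atoms of $Z$ have larger stage than $a$. Hence
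$a\in\Cn_\QQ((M\cap I)\setminus Z,M)$. By Lemma~\ref{lem:probe} with
$G'=\Dep(\PP)$, some $N\in\SM(\QQ)=\SM(\PP)$ certifies $U$ relative to $M$ and
$\Dep(\PP)$. By Lemma~\ref{lem:sound}, $U$ is not unfounded in $\PP\oplus\CC$, a
contradiction.

(b) Let $\PP'$ be $\PP$ extended by the hidden atoms $H_Q$ and the rules of
$\QQ$ that define them, choice heads being restricted to $H_Q$. Define $\QQ'$
symmetrically. In $\PP'$ and in $\PP'\oplus\CC$, no edge leaves $H_Q$. By
Lemma~\ref{lem:basic} and the EVA property of $\QQ$, the map
\[
M\mapsto M\cup h_\QQ(M\cap(I\cup O))
\]
is a bijection from $\SM(\PP)$ to $\SM(\PP')$, and also from
$\SM(\PP\oplus\CC)$ to $\SM(\PP'\oplus\CC)$. The same holds with the roles of
$\PP$ and $\QQ$ exchanged.

Thus $\SM(\PP')$ consists of the sets $V\cup h_\PP(V)\cup h_\QQ(V)$, where $V$
ranges over the visible parts of the stable models of $\PP$. Since
$\PP\eqm\QQ$, it equals $\SM(\QQ')$. The extensions create no new feedback
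pairs, and $\Dep(\PP')\cup\Dep(\QQ')=G$. By (a),
$\SM(\PP'\oplus\CC)=\SM(\QQ'\oplus\CC)$. The two bijections preserve all visible
atoms, so $\PP\oplus\CC\eqm\QQ\oplus\CC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
The \emph{literal} of an edge $c\to d$ is $c$ if the edge is positive and
$\naf c$ if it is negative. Its \emph{rule} is $d\IF\ell$, where $\ell$ is that
literal. The weight rule $d\IF 2\le\{\ell=1\}$ never contributes to $\Gamma$.
Adding it for every edge of $G$ gives the last assertion of the theorem, so it
remains to construct normal modules.

We use two elementary facts. In a stable model of a normal module, a defined
atom is true exactly when one of its rules has a true body. A normal module with
an acyclic dependency graph has exactly one stable model for each input, found
by evaluating the atoms in order. We also note the following:
\begin{equation}\label{eq:close}
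\begin{gathered}
\text{if $M\in\SM(\QQ)$, $M\cap I=\{b\}$, and $a\in\Cn_\QQ(\emptyset,M)$,}\\
\text{then $M\in\SM(\QQ\oplus\CC_{b,a})$.}
\end{gathered}
\end{equation}
Indeed, the reduct of the composition derives $a$, then $b$, and then exactly
$\Cn_\QQ(\{b\},M)=M$. Fix a positive path $\tau$ from $b$ to $a$.

\smallskip\noindent\emph{Case 1: (T1) fails.}
Among the paths from $b$ to $a$ that are not positive, choose a path $\rho$ with
the least number $m\ge1$ of negative edges. These edges cut $\rho$ into positive
segments $B_0,\dots,B_m$. Let $x$ be the last vertex of $\tau$ in $B_0$, and let
$y$ be the next vertex of $\tau$ that lies on $\rho$, say $y\in B_j$ with
$j\ge1$. Following $\rho$ to $x$, then $\tau$ to $y$, and then $\rho$ to $a$
gives a path with $m-j$ negative edges. By minimality, $j=m$.

We have obtained positive paths $\lambda$ from $b$ to $x$, $\pi$ from $x$ to
$y$, and $\omega$ from $y$ to $a$, and a path $\sigma$ from $x$ to $y$ that is
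not positive. They meet only at the indicated ends. Let $r_\pi$ and $r_\sigma$
be the rules of the last edges of $\pi$ and $\sigma$, and let $R_0$ consist of
the rules of all other edges of the four paths. Define the programs of $\PP$ and
$\QQ$ by
\[
\begin{array}{lll}
R_P=R_0\cup\{r_\pi\}, & R_Q=R_0\cup\{r_\sigma\} & \text{if $\sigma$ is even,}\\
R_P=R_0\cup\{r_\pi,r_\sigma\}, & R_Q=R_0\cup\{y.\} & \text{if $\sigma$ is odd.}
\end{array}
\]
Both are acyclic. The body of $r_\pi$ takes the value of $b$. The body of
$r_\sigma$ takes the same value if $\sigma$ is even, and the opposite value if
it is odd. So in the even case $y$ has the value of $b$ in both modules, and in
the odd case $y$ is true in both. Hence $\SM(\PP)=\SM(\QQ)$.

Let $M$ be the stable model for the input $\{b\}$. Then
$y\in\Cn_\QQ(\emptyset,M)$. This is clear in the odd case. In the even case, the
literal of the last negative edge of $\sigma$ is true in $M$, because $y\in M$
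and the remainder of $\sigma$ is positive; and $y$ is derived along that
remainder. Continuing along $\omega$ gives $a\in\Cn_\QQ(\emptyset,M)$. By
\eqref{eq:close}, $M\in\SM(\QQ\oplus\CC_{b,a})$.

A stable model of $\PP\oplus\CC_{b,a}$ containing $b$ would be stable for $\PP$,
and so would contain the set $U$ of atoms on $\lambda$, $\pi$, and $\omega$.
Every rule with its head in $U$ has a positive body atom in $U$, except for
$r_\sigma$ in the odd case, whose body is false. Thus $U$ would be unfounded,
which is impossible.

\smallskip\noindent\emph{Case 2: (T1) holds and (T2) fails.}
In $G-a$, take a shortest path from $b$ to an odd cycle and continue around the
cycle. This gives a path $b=v_0,v_1,\dots,v_k$ and an edge $e$ from $v_k$ to
some $v_j$ that closes an odd cycle. Here $j\ge1$, since no edge ends in $b$.
Call $v_0,\dots,v_j$ the \emph{stem}. Let $v_t$ be the last vertex of $\tau$
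among $v_0,\dots,v_k$, and let $\omega$ be the part of $\tau$ from $v_t$ to $a$.
Then $v_0,\dots,v_t$ followed by $\omega$ is a path $\pi$ from $b$ to $a$. It is
positive by (T1).

Let $\ell$ be the literal of the last edge of the stem, and $\ell'$ the literal
of $e$. Let $R_P$ contain the rules of the edges of $\omega$, and the rules of
the edges of $v_0,\dots,v_k$ other than the one ending in $v_j$. For $v_j$, let
it contain
\[
\begin{array}{ll}
v_j\IF\ell\quad\text{and}\quad v_j\IF\ell' & \text{if the stem is even,}\\
v_j\IF\ell,\ell' & \text{if the stem is odd.}
\end{array}
\]
Let $r$ be the displayed rule that contains $\ell'$, and put
$R_Q=R_P\cup\{a.\}$.

In a stable model of either module, $\ell'$ has the value opposite to that of
$v_j$, because the cycle is odd. Suppose that $b$ is false. Then $\ell$ is false
for an even stem and true for an odd stem. In both cases $v_j$ must have the
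value of $\ell'$. So neither module has a stable model in which $b$ is false.

Suppose that $b$ is true. For an even stem, $v_j$ is true and $\ell'$ is false.
For an odd stem, $\ell$ is false. So the body of $r$ is false, and the same
argument applies to the acyclic modules obtained by deleting $r$. Adding or
deleting a normal rule whose body is false in a model does not affect its
stability. Hence, for these inputs, $\PP$ and $\QQ$ have the stable models of
the respective acyclic modules. In them all atoms of $\pi$ are true, since $\pi$
is positive; note that $t<j$ if the stem is odd. In particular $a$ is true with
or without the added fact, and $\SM(\PP)=\SM(\QQ)$.

By \eqref{eq:close}, the stable model of $\QQ$ for the input $\{b\}$ is stable
for $\QQ\oplus\CC_{b,a}$. A stable model of $\PP\oplus\CC_{b,a}$ would contain
the set $U$ of atoms on $\pi$. Every rule with its head in $U$ has a positive
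body atom in $U$, except possibly $r$, whose body is false. So $U$ would be
unfounded, and $\PP\oplus\CC_{b,a}$ has no stable model.
\end{proof}

%------------------------------------------------------------------------------
\end{document}
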